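\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cJ}{\mathcal J}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{\bf Increasing Pitman efficiency through pre-test\\
-- many slopes and strongly log-concave errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers testing the intercept of a regression model with $n$
observations and $k$ slopes that are suspected, but not known, to be small.
The error density is known, symmetric and strongly log-concave, and its score
has two bounded derivatives. The design is fixed and satisfies a leverage
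condition, and a vanishing fraction of the sign patterns of its rows is
excluded. Let $k/n\to\kappa$. If $\kappa>0$ and the errors are not normal, a
randomized pre-test test is constructed whose size tends to $\alpha$ uniformly
in the slopes. Its asymptotic power is never below that of the best
slope-invariant test, and its Pitman efficiency is strictly greater whenever
the root mean square $\lambda_2$ of the slope term stays bounded. If
$\kappa=0$ or the errors are normal, no test of asymptotic level $\alpha$ has
greater limiting local power at any value of the slopes. When $\kappa>0$ and
the largest leverage is comparable to the mean leverage, the greatest gain in
information that can be guaranteed for $\lambda_2\le\lambda$ under non-normal
errors has exact order $\kappa^2/(\kappa+\lambda^2)$, which is the order of the
James--Stein saving.
\end{abstract}

\section{Introduction}

Uncertain prior information can improve an estimator at every value of the
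parameter (James and Stein, 1961; see Saleh, 2006). Whether such information
about a nuisance parameter can do the same for a test is an old question.
Bozivich et al.\ (1956) studied tests that follow a preliminary test in the
analysis of variance, and Saleh and Sen (1982) studied rank tests for an
intercept. Yunus and Khan (2007) treated the score-type M-tests of Sen (1982).
They compared an unrestricted test (UT), a restricted test (RT) and a pre-test
test (PTT), and observed that the three power functions resemble the risks of
the corresponding estimators.

The extra power of their PTT comes with a size that exceeds the nominal level
at some slopes. For a fixed number of slopes and an efficient score this is
unavoidable, because the one-sided efficient score test is asymptotically
uniformly most powerful (Choi et al., 1996). Here we determine what happens
when the number of slopes grows with the sample size.

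Consider the model
\begin{equation}
X_i=\theta+c_i^\top\beta+e_i,\qquad i=1,\ldots,n,\qquad \beta\in\mathbb R^k,
\label{model}
\end{equation}
with known vectors $c_i$ and independent errors of density $f$. The hypothesis
$\theta=0$ is tested against $\theta>0$, and $\beta$ is suspected to be near
$0$. Put
\[
\kappa_n=k/n,\qquad \lambda_1=\sqrt n\,\theta,\qquad
\lambda_2^2=n^{-1}\textstyle\sum_i(c_i^\top\beta)^2 .
\]
A sequence of tests $\phi_n$ has \emph{asymptotic level} $\alpha$ if
$\limsup_n\sup_\beta E_{0,\beta}\phi_n\le\alpha$, with the design held fixed.
A test is \emph{invariant} if it is unchanged when $(c_i^\top\beta')_i$ is
added to the data, for any $\beta'$. Student's test, and M-tests and rank
tests based on an equivariant fit of the slopes, are invariant. With
$\Phi(\tau_\alpha)=1-\alpha$, write
\[
\Pi(\lambda_1;J)=1-\Phi(\tau_\alpha-\lambda_1\sqrt J\,)
\]
for the limiting power that corresponds to information $J$ per observation.

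The results need conditions (A1)--(A3) of Section 2. In brief, $f$ is known,
symmetric, smooth and strongly log-concave, no observation is nearly
determined by the fit or predicted with weight near one from a single other
observation, and the signs of the rows $c_i$ are typical. Under these
conditions we prove the following.
\begin{itemize}
\item \emph{Invariant tests.} The best attainable power is
$\Pi(\lambda_1;J)+o(1)$ for an explicit $J$, and an averaged M-test attains it
(Theorem 1).
\item \emph{The pre-test test.} If $f$ is not normal and $\kappa_n$ is bounded
away from $0$, there is a PTT of asymptotic level $\alpha$ whose power, at
every $\beta$, is at least
\[
\Pi\Big(\lambda_1;\;J+c\,\frac{\kappa_n^2}{h_*^2}\,
\frac{\kappa_n^2}{\kappa_n+\lambda_2^2}\Big)-o(1),
\]
where $h_*$ is the largest leverage and $c>0$ (Theorem 2).
\item \emph{All tests.} Nothing can be gained if $f$ is normal or
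$\kappa_n\to0$. If $\kappa_n\to\kappa>0$, no test of asymptotic level $\alpha$
gains more than a constant times $\kappa^2/(\kappa+\lambda^2)$ throughout
$\lambda_2\le\lambda$ (Theorem 3).
\end{itemize}

In fixed dimension, Lehmann and Stein (1953) proved the admissibility of best
invariant tests with one translation parameter, and Portnoy and Stein (1971)
gave an example of inadmissibility with three or more. Portnoy (1975) and
Berger (1976) obtained related results for estimating some coordinates of a
location vector. These results do not give a gain that persists in large
samples. The closest earlier idea is that of Lindsay (1985), who increased
efficiency by shrinking estimates of many nuisance parameters inside an
asymptotically unbiased procedure. His models have a conditional structure
that removes the nuisance parameters. Model (\ref{model}) with non-normal
errors and a general design offers no such structure.

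For $k$ proportional to $n$, El Karoui et al.\ (2013) described M-estimators
under Gaussian designs, Bean et al.\ (2013) found the best one, and Lei et
al.\ (2018) proved coordinatewise normality for fixed designs. The resulting
tests are invariant, so under our conditions Theorem 2 improves on all of
them. Penalized fits also increase the power of conditional randomization
tests (Wang and Janson, 2020). There the size is averaged over the tested
regressor, and gains occur even with normal errors. We require the size to
hold for the realized design, including slopes that depend on it.

Section 2 gives the assumptions and two lemmas on averaged M-statistics. The
tests are defined in Section 3, and the limiting distributions are found in
Section 4. Section 5 gives the power functions, and Section 6 compares them
with those of arbitrary tests. Examples and remarks follow in Sections 7
and 8.

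\section{The averaged M-statistics}

The design has rank $k\ge1$, hat matrix $(H_{ij})$ and leverages $h_i=H_{ii}$,
and $h_*=\max_ih_i$. The following are assumed throughout.
\begin{description}
\item{(A1)} The density $f$ is known, positive and even, and does not depend
on $n$. The score $\psi=-f'/f$ is twice continuously differentiable, with
$0<\ell\le\psi'\le\Lambda$ and $|\psi''|\le\Lambda$.
\item{(A2)} For a fixed $r_0<1$, $h_i\le r_0$ and $|H_{ij}|\le r_0(1-h_i)$ for
all $i\ne j$.
\item{(A3)} The rows are $c_i=s_iz_i$, where the $z_i$ are given vectors and
$s\in\{-1,1\}^n$ belongs to the set $\mathcal S_n$ of Lemma 3.
\end{description}
The bounds in (A1) are of the kind that Lei et al.\ (2018) place on the score.
Condition (A2) does not involve $s$, and it holds whenever $\sup_nh_*<1/2$.
The set $\mathcal S_n$ depends only on $f$ and the $z_i$, and
$2^{-n}|\mathcal S_n|\to1$ uniformly in the $z_i$. Hence (A3) holds with
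probability tending to one if the rows are drawn independently from
distributions symmetric about the origin.

Multiply the $i$th observation by $s_i$. Since $f$ is even, the model becomes
\begin{equation}
X=ta+\mu+e,\qquad a=s/\sqrt n,\qquad t=\lambda_1,\qquad \mu\in V,\qquad
|\mu|^2=n\lambda_2^2, \label{canon}
\end{equation}
where $V=\{(z_i^\top\beta)_i:\beta\in\mathbb R^k\}$ does not depend on $s$. We
use this form from now on. Let $H$ denote the orthogonal projection on $V$,
which still satisfies (A2), and let $M=I-H$. The invariant tests are the
functions of $MX$.

Write $\sigma^2=Ee_1^2$ and $p(x)=\prod_if(x_i)$. Scalar functions act on
vectors coordinatewise, $\circ$ is the entrywise product, $\partial_w$ is the
derivative along $w$, and $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator
and Hilbert--Schmidt norms. Unless stated otherwise, $c$ and $C$ are positive
constants depending only on $f$ and $r_0$. Dependence on $n$ is usually
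suppressed.

For $0\le\omega<\infty$ let
\[
p_\omega(x)=\int_Vp(x-v)\,e^{-\omega|v|^2/2}\,dv .
\]
Give $v\in V$ the density proportional to this integrand, and put $y=x-v$.
Means, variances and covariances of functions of $y$ are written $\av{\cdot}$,
$\Var_x$ and $\Cov_x$. For $\omega=\infty$ put $p_\infty=p$ and $y=x$. Define
\[
\xi_\omega(x)=\av{\psi}=-\nabla\log p_\omega(x),\qquad
\cJ_\omega=\nabla\xi_\omega .
\]
When $\omega$ is not mentioned it is $0$. The other values are needed only for
the bounds of Section 6.

Differentiation under the integral gives
\begin{equation}
\partial_w\av G=\av{\partial_wG}-\Cov_x(G,w\cdot\psi), \label{diff}
\end{equation}
so that $\cJ_\omega=\diag\av{\psi'}-\Cov_x(\psi,\psi)$. If minus the logarithm
of a density has Hessian at least $\ell I$, then
$\Var G\le\ell^{-1}E|\nabla G|^2$ (Brascamp and Lieb, 1976). This gives the
two Poincar\'e inequalities
\begin{equation}
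\Var_xG\le\ell^{-1}\av{|H\nabla G|^2},\qquad
\Var G(e)\le\ell^{-1}E|\nabla G(e)|^2 . \label{poin}
\end{equation}
In particular, if $g$ and $\tilde g$ are any of $y,\psi(y),\psi'(y)$, then
\begin{equation}
\|\Cov_x(g,\tilde g)\|\le C,\qquad |\Cov_x(g_j,\tilde g_j)|\le Ch_j .
\label{covb}
\end{equation}

Let $X_0=X_\infty=e$. For $0<\omega<\infty$ let $X_\omega=e+\mu_\omega$, where
$\mu_\omega\sim N(0,H/\omega)$ is independent of $e$. At $x=X_\omega$, the law
of $y$ is the conditional law of $e$ given $Me$ if $\omega=0$, and given
$X_\omega$ otherwise. Since $E\diag\psi'(e)=E\psi(e)\psi(e)^\top$, the
decomposition of the covariance of $\psi(e)$ shows that
\begin{equation}
J_\omega:=n^{-1}E\tr\{M\cJ_\omega(X_\omega)\}
=n^{-1}E|M\xi_\omega(X_\omega)|^2 . \label{Jdef}
\end{equation}
The function $p_0(x)$ is the density of $Me$ at $Mx$. It is invariant under
shifts in $V$, so $\xi=M\xi$ and $\cJ=M\cJ M$. Also
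$E\{\xi(e)\cdot Me\}=E\{\psi(e)\cdot Me\}=n-k$. By the Cauchy--Schwarz and
Jensen inequalities, $J=J_0$ satisfies
\[
(1-r_0)/\sigma^2\le J\le J_\omega\le J_\infty\le\Lambda .
\]

Finally, for $\omega=0$ put
\[
b(x)=x-\av y,\qquad \Gamma(x)=\nabla b(x)=\Cov_x(y,\psi).
\]
Thus $b(X)$ is Pitman's estimator of $\mu$ under $\theta=0$. It satisfies
$b(x+v)=b(x)+v$ for $v\in V$ and $b(e)=e-E(e\mid Me)$. The matrix $\Gamma$ is
invariant, and it is an even function of $x$.

\begin{lemma}
(a) For every $\omega$, $\|\cJ_\omega\|\le C$, and $\cJ_\omega$ is
$C$-Lipschitz for the Hilbert--Schmidt norm.
(b) We have $\|\Gamma\|\le C$ and $|\Gamma_{jj}|\le Ch_*$, and the map
$x\mapsto(\Gamma_{jj}(x))_j$ is $Ch_*$-Lipschitz.
\end{lemma}

\begin{proof}
The bounds on the values follow from (\ref{covb}). A bar will denote centering
by $\av\cdot$.

(a) The case $\omega=\infty$ follows from (A1). Otherwise $\av{\psi'}$ has the
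bounded Jacobian $\diag\av{\psi''}-\Cov_x(\psi',\psi)$. For a unit vector $w$
and a symmetric $B$ with $\|B\|_{\HS}=1$, equation (\ref{diff}) gives
\[
\partial_w\tr\{B\Cov_x(\psi,\psi)\}
=2\tr\{B\diag(w)\Cov_x(\psi',\psi)\}
-\Cov_x(\bar\psi^\top B\bar\psi,\,w\cdot\psi).
\]
The first term is bounded because $\|\diag(w)\|_{\HS}=1$. The second is
bounded because
$\Var_x(\bar\psi^\top B\bar\psi)\le C\av{|B\bar\psi|^2}\le C$.

(b) Fix $x$ and unit vectors $d,w_0$. Subtract from $w_0$ its projection on
$V$ in the inner product with weights $\av{\psi'}$. The result $w$ has
$|w|^2\le\Lambda/\ell$ and $H(w\circ\av{\psi'})=0$, and
$\partial_{w_0}\Gamma=\partial_w\Gamma$ by invariance. With
$F=\sum_jd_j\bar y_j\bar\psi_j$,
\begin{equation}
\partial_w\sum_jd_j\Gamma_{jj}
=\sum_jd_jw_j\Cov_x(y_j,\psi'_j)-\Cov_x(F,w\cdot\psi). \label{dG}
\end{equation}
The first term is at most $Ch_*$ in modulus. For any random vector $\zeta$ and
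fixed vector $v$, Schur's product theorem gives
\begin{align*}
\av{|H(v\circ\zeta)|^2}
&=v^\top(H\circ\Cov_x\zeta)v+|H(v\circ\av\zeta)|^2\\
&\le h_*\|\Cov_x\zeta\|\,|v|^2+|H(v\circ\av\zeta)|^2 .
\end{align*}
Taking $v=w$ and $\zeta=\psi'$ in this bound and using (\ref{poin}), we get
$\Var_x(w\cdot\psi)\le Ch_*$. Next, $\nabla F=d\circ\zeta$ with
$\zeta_j=\bar\psi_j+\bar y_j\psi'_j$. Here $|\av{\zeta_j}|\le Ch_*$. Also
$\|\Cov_x\zeta\|\le C$ by (\ref{poin}), since
$\av{(2\psi'_j+\bar y_j\psi''_j)^2}\le C$. So $\Var_xF\le Ch_*$ as well, and
the last term of (\ref{dG}) is at most $Ch_*$ in modulus.
\end{proof}

For normal errors $\Gamma=H$ is constant. The next lemma is a converse with
constants free of the dimension. Its use of an entire transform is in the
tradition of the characterization theorems in Kagan et al.\ (1973).

\begin{lemma}
If $f$ is not normal, then $\Var\Gamma_{jj}(e)\ge c\,h_j^2$ for every $j$.
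\end{lemma}

\begin{proof}
Let $\chi(z)=E\exp(ze_1)$. Every exponential tilt of $f$ has variance at most
$1/\ell$, so $\chi$ is entire and $|\chi(z)|\le\exp\{|z|^2/(2\ell)\}$. If
$\chi$ had no zero, Hadamard's factorization theorem would make $\log\chi$ a
quadratic and $f$ normal. Let $z_0$ be a zero of least modulus, and let $m$ be
its multiplicity.

Consider the deleted least squares residual
\[
Y=\frac{(Me)_j}{1-h_j}=e_j+\sum_{l\ne j}g_le_l,\qquad
g_l=-\frac{H_{jl}}{1-h_j}.
\]
By (A2), $|g_l|\le r_0$ and $\sum_lg_l^2=h_j/(1-h_j)\le C$. Put
$U=Y^{m-1}\exp(z_0Y)$. The bound on $\chi$ gives $E|U|^2\le C$. Write $E_j$
for integration over $e_j$ alone. Differentiating $E_j\exp(zY)$ and
$E\{e_j\exp(zY)\}$ at $z_0$ a total of $m-1$ times gives
\[
E_jU=0,\qquad E(e_jU)=\chi^{(m)}(z_0)\prod_{l\ne j}\chi(g_lz_0).
\]
On the disc $|z|\le r_0|z_0|$ the function $\chi$ has no zero, and
$\chi(0)=1$, $\chi'(0)=0$. Thus $|\chi(z)|\ge\exp(-C|z|^2)$ there, and
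$|E(e_jU)|\ge c$.

Let $\rho_j=E\Gamma_{jj}(e)$ and $F=b_j(e)-\rho_je_j$. Since $U$ is a function
of $Me$, we have $E\{b_j(e)U\}=0$. Moreover
$\partial F/\partial e_j=\Gamma_{jj}-\rho_j$. The Poincar\'e inequality in the
variable $e_j$ now gives
\[
c|\rho_j|\le|E(FU)|=|E\{(F-E_jF)U\}|\le C\{\Var\Gamma_{jj}(e)\}^{1/2}.
\]

It remains to bound $\rho_j$ below. Let $v$ be the $j$th column of $H$.
Integration by parts along $v$ gives $\Cov_x(y_j,v\cdot\psi)=h_j$ and
$\Var_x(v\cdot\psi)=\sum_lv_l^2\av{\psi'_l}\le\Lambda h_j$. Hence
$\Var_xy_j\ge h_j/\Lambda$. As $\psi'\ge\ell$, it follows that
$\Gamma_{jj}\ge\ell\Var_xy_j\ge\ell h_j/\Lambda$.
\end{proof}

\section{The UT, RT and PTT}

\subsection{The unrestricted test (UT)}

The UT rejects when $T^{UT}=a\cdot\xi(X)$ exceeds $\tau_\alpha\sqrt J$. In the
original coordinates, $T^{UT}$ is the M-statistic
$n^{-1/2}\sum_i\psi(X_i-c_i^\top\beta')$ averaged over $\beta'$ with the null
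likelihood as weight. It is invariant.

\subsection{The restricted test (RT)}

The RT takes $\beta=0$ as known. It rejects when $T^{RT}=a\cdot\psi(X)$
exceeds $\tau_\alpha\sqrt{I(f)}$, where $I(f)=E\psi^2(e_1)$. Section 6 shows
that it does not have asymptotic level $\alpha$ when $\kappa_n\to\kappa>0$.

\subsection{The pre-test test (PTT)}

Define the invariant vectors $q$ and $u$, and the statistic $Q$, by
\[
q_j(x)=\frac{\Gamma_{jj}(x)-E\Gamma_{jj}(e)}{h_*},\qquad u=a\circ q,\qquad
Q(x)=u(x)\cdot b(x).
\]
By Lemma 1 there is a constant $C_q$, depending only on $f$, that bounds every
$|q_j|$ and the Lipschitz constant of $q$. The prior value $0$ of the slopes
enters through $b$, so $Q$ is not invariant. Nevertheless, under $\theta=0$,
\[
EQ(\mu+e)=Eu(e)\cdot\mu+E\{u(e)\cdot b(e)\}=0\qquad\mbox{for every }\mu\in V .
\]
It will be seen that under the alternative $Q$ is shifted by $\lambda_1K$,
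where
\[
K=n^{-1}\sum_jE\{q_j(e)\Gamma_{jj}(e)\}=(nh_*)^{-1}\sum_j\Var\Gamma_{jj}(e)\le C.
\]
Since $\sum_jh_j=k$, Lemma 2 gives
\begin{equation}
K\ge c\,\kappa_n^2/h_*\qquad\mbox{if $f$ is not normal.} \label{Klow}
\end{equation}

The null law of $Q$ depends on $\mu$, which cannot be estimated consistently.
Nor do we know that this law is asymptotically normal for every $\mu$. We
therefore estimate the law itself. Put
\[
K_1=n^{-1}\sum_jE\{q_j^2(e)b_j^2(e)\},\qquad
K_2=n^{-1}\sum_jEq_j^2(e)\,Eb_j^2(e).
\]
By (\ref{poin}), $Eb_j^2(e)\le h_j/\ell$, so
$K_1,K_2\le C_q^2\kappa_n/\ell$. The pre-test statistic for $\beta=0$ is
\[
T^{PT}=|HX|^2/n,\qquad\mbox{and we write}\quad \hat L=(T^{PT})^{1/2}.
\]
Let $Z$ and $Z^*$ be standard normal and let $e^*$ be a copy of $e$, all
independent of each other and of the data. Set
\begin{equation}
R=\frac{u(X)\cdot b(X)}{\hat L}+\Big(1+\frac{K_2}{\hat L^2}\Big)^{1/2}Z,\qquad
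R^*=\frac{u(e^*)\cdot b(X)}{\hat L}+\Big(1+\frac{K_1}{\hat L^2}\Big)^{1/2}Z^* .
\label{RR}
\end{equation}
The error of $b(X)$ contributes variance $K_1$ to the first numerator and
$K_2$ to the second, and the added normal terms make up the difference. Let
$\hat G$ be the distribution function of $R^*$ given $X$, and put
\[
W=\Phi^{-1}\{\hat G(R)\},\qquad \hat\gamma=\frac{K}{D\hat L},\qquad
D^2=1+\frac{C_q^2}{\ell}\Big(1+\frac2{\sigma^2}\Big).
\]
The step from $R$ to $W$ is prepivoting in the sense of Beran (1987). The PTT
rejects when
\begin{equation}
T^{PTT}=\frac{T^{UT}+\hat\gamma W}{(J+\hat\gamma^2)^{1/2}}>\tau_\alpha .
\label{PTT}
\end{equation}
As in Stein-type estimation, the pre-test statistic sets a weight rather than
choosing between two procedures. Stronger evidence against $\beta=0$ gives $W$
less weight. The test is randomized through the single variable $Z$.

\section{Asymptotic distribution of the statistics}

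\subsection{Typical signs}

Let $\Omega$ consist of the nonnegative rationals and $\infty$. Let
$e,e^*,e^{**}$ be independent copies, and write $u^*=u(e^*)$ and
$u^{**}=u(e^{**})$. In this subsection, functions without an argument are
evaluated at $e$. The symbol $E$ keeps $s$ fixed, and $E_s$ averages over all
$2^n$ sign vectors.

\begin{lemma}
There are sets $\mathcal S_n\subset\{-1,1\}^n$ with
$2^{-n}|\mathcal S_n|\to1$ on which the following quantities tend to zero
uniformly:
\begin{description}
\item{(a)} $E\{a^\top M\cJ_\omega(X_\omega)Ma-J_\omega\}^2$, for each
$\omega\in\Omega$;
\item{(b)} $E(u^\top\Gamma a-K)^2$;
\item{(c)} $\sup_{|d|\le1}E(d\cdot\partial_aq)^2$;
\item{(d)} $E\big|E\{\exp(ir\,u\cdot b)\mid Me\}-\exp(-r^2K_1/2)\big|$;
\item{(e)} $E\big|E[\exp\{i(ru^*+r'u^{**})\cdot b\}\mid e^*,e^{**}]
-\exp\{-(r^2+r'^2)K_2/2\}\big|$.
\end{description}
The convergence in (d) and (e) is uniform for bounded $r,r'$. All statements
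are uniform in the $z_i$.
\end{lemma}

\begin{proof}
We first show that each quantity has $E_s$-mean tending to zero. Constants may
depend on $\omega,r,r'$. For any matrix $B$ that does not depend on $s$,
\begin{equation}
E_s(a^\top Ba-n^{-1}\tr B)^2\le2n^{-2}\|B\|_{\HS}^2\le2\|B\|^2/n . \label{qf}
\end{equation}

(a), (b). Apply (\ref{qf}) to $B=M\cJ_\omega M$ and to $B=\diag(q)\Gamma$. In
both cases Lemma 1 shows that $n^{-1}\tr B$ is $Cn^{-1/2}$-Lipschitz. Its
variance is therefore $O(1/n)$, by the Poincar\'e inequality for $e$ or for
$(e,\mu_\omega)$. Its mean is $J_\omega$ or $K$ respectively.

(c). Let $A=\nabla q(e)$. Then $\|A\|\le C$, and $EA=0$ because $q$ is even.
Fix $B$ with $\|B\|_{\HS}=1$, and consider the vector field $F=B^\top q$. It
has $\operatorname{div}F=\tr(B^\top A)$, $\|\nabla F\|_{\HS}\le C$ and
$E|F|^2\le\|\Cov q\|\le C$. Two integrations by parts give
\[
E(\psi\cdot F-\operatorname{div}F)^2
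=E\tr\{(\nabla F)^2\}+E\sum_j\psi'(e_j)F_j^2\le C .
\]
(The identity extends by mollification from smooth fields to bounded $C^1$
fields with bounded gradient.) The gradient of $\psi\cdot F$ is
$\psi'\circ F+A^\top B\psi$. It has bounded second moment, so
$\Var(\psi\cdot F)\le C$. Hence $E\{\tr(B^\top A)\}^2\le C$.

For the independent copy $A^*=\nabla q(e^*)$ it follows that
$E\{\tr(A^\top A^*)\}^2\le CE\|A^*\|_{\HS}^2\le Cn$. The square of the
quantity in (c) is at most
\[
\|E(Aaa^\top A^\top)\|_{\HS}^2=E(a^\top A^\top A^*a)^2,
\]
and by (\ref{qf}) this has $E_s$-mean $O(1/n)$.

(d), (e). We use the two-copy argument for random projections (Diaconis and
Freedman, 1984). Both exponents have the form $ia\cdot\eta$ with
$\eta=g\circ b$. In (d), $g=rq$ and the conditioning field $\mathcal G$ is
generated by $Me$. In (e), $g=rq(e^*)+r'q(e^{**})$ and $\mathcal G$ is
generated by $(e^*,e^{**})$. In both cases
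\[
E(\eta\mid\mathcal G)=0,\qquad\|\Cov(\eta\mid\mathcal G)\|\le C,\qquad
E\eta_j^4\le CEb_j^4\le C .
\]
The mean $v=E|\eta|^2/n$ equals $r^2K_1$ in (d) and $(r^2+r'^2)K_2$ in (e).
Since $g$ and $b$ are Lipschitz and $g$ has bounded entries, the squared
gradient of $|\eta|^2/n$ is at most $Cn^{-2}\sum_j(b_j^4+b_j^2)$. Thus
$\Var(|\eta|^2/n)=O(1/n)$.

Let $\tilde\eta$ be a copy of $\eta$ that is conditionally independent given
$\mathcal G$. Then $E(\eta\cdot\tilde\eta)^2\le Cn$, so
$|\eta-\tilde\eta|^2/n-2v\to0$ in $L^2$. Now
\[
E_sE\big|E(e^{ia\cdot\eta}\mid\mathcal G)-e^{-v/2}\big|^2
=E\prod_j\cos\frac{\eta_j-\tilde\eta_j}{\sqrt n}
-2e^{-v/2}E\prod_j\cos\frac{\eta_j}{\sqrt n}+e^{-v}.
\]
This tends to zero because
$|\prod_j\cos x_j-\exp(-|x|^2/2)|\le\sum_jx_j^4$.

To define $\mathcal S_n$, list the quantities (a)--(e), with $r$ and $r'$
rational, as $\delta_{n1}(s),\delta_{n2}(s),\ldots$. Put
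$\delta_n=\sum_l2^{-l}\min(1,\delta_{nl})$ and
\[
\mathcal S_n=\{s:\delta_n(s)\le(E_s\delta_n)^{1/2}\}.
\]
Since $E_s\delta_n\to0$, Markov's inequality gives the claim for rational
$r,r'$. For every $s$, the variables $u\cdot b$ and $u^*\cdot b$ have second
moments at most $C$. So (d) and (e) are Lipschitz in $(r,r')$, uniformly in
$n$ and $s$, and the convergence is uniform on bounded sets.
\end{proof}

\subsection{Asymptotic distribution of $T^{UT}$ and the likelihood ratios}

Because $\psi'\le\Lambda$, we have
$p(x-v)^2\le e^{\Lambda|v|^2}p(x)p(x-2v)$. Thus $p(e-v)/p(e)$ has second
moment at most $e^{\Lambda|v|^2}$, and for any function $G$ and any
$v\in\mathbb R^n$,
\begin{equation}
E|G(X_\omega+v)|\le e^{\Lambda|v|^2/2}\{EG^2(X_\omega)\}^{1/2}. \label{shift}
\end{equation}

\begin{lemma}
Fix $\omega\in\Omega$ and put $S_\omega=Ma\cdot\xi_\omega(X_\omega)$. Then
$S_\omega/\sqrt{J_\omega}$ converges in law to $N(0,1)$, and for bounded $t$,
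\begin{equation}
\log\frac{p_\omega(X_\omega-tMa)}{p_\omega(X_\omega)}
=tS_\omega-\tfrac12t^2J_\omega+o_p(1). \label{lan}
\end{equation}
Under (\ref{canon}), $T^{UT}-S_0-tJ\to0$ in $L^1$, uniformly in $\mu$ and in
bounded $t$.
\end{lemma}

\begin{proof}
By Taylor's formula the left side of (\ref{lan}) equals
\[
tS_\omega-\int_0^t(t-r)\,a^\top M\cJ_\omega(X_\omega-rMa)Ma\,dr .
\]
Lemma 3(a) and (\ref{shift}) give (\ref{lan}). They also give the last claim,
since $T^{UT}-S_0=\int_0^ta^\top\cJ(e+ra)a\,dr$.

The ratio in (\ref{lan}) is a conditional expectation of $p(e-tMa)/p(e)$. It
therefore has mean one and bounded second moment. Also
$ES_\omega^2\le\Lambda$. Along any subsequence on which $J_\omega$ converges
to some $J^\circ$ and $S_\omega$ converges in law to some $S^\circ$, uniform
integrability gives $E\exp(tS^\circ-t^2J^\circ/2)=1$ for all real $t$. Hence
$S^\circ\sim N(0,J^\circ)$.
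\end{proof}

\subsection{Asymptotic joint distribution of $T^{UT}$ and $W$}

Assume here that $\liminf\kappa_n>0$. Let $t=t_n$ be bounded and let
$\mu=\mu_n\in V$ be arbitrary. Put
\[
L^2=\lambda_2^2+\kappa_n\sigma^2,\qquad\gamma=K/(DL).
\]
Then $L$ is bounded away from zero. We have $E|\mu+He|^2=nL^2$ and
$\Var|\mu+He|^2\le CnL^2$, while $|tHa|$ is bounded. Therefore
$\hat L/L\to1$ and $\hat\gamma-\gamma\to0$ in probability.

\begin{lemma}
Every subsequence has a further subsequence along which $t$, $J$ and $\gamma$
converge, to limits denoted by the same letters, and
\[
(T^{UT},W)\to(S^\circ+tJ,\;W_t)\quad\mbox{in law}.
\]
Here $S^\circ\sim N(0,J)$, and there is a standard normal $W^\circ$
independent of $S^\circ$ such that $W_t\ge W^\circ+t\gamma$ if $t\ge0$, and
$W_t\le W^\circ+t\gamma$ if $t\le0$.
\end{lemma}

\begin{proof}
Let $N(x)=u(x)\cdot\mu/L$. This equals $d\cdot q(x)$ with $d=a\circ\mu/L$, and
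$|d|=\lambda_2/L\le1$. So $N$ is invariant and $C_q$-Lipschitz, and $N(e)$ has
mean zero and bounded variance. Pass to a subsequence on which $t$, $J$ and
$\gamma$ converge, $K_1/L^2\to v_1$, $K_2/L^2\to v_2$, and $(S_0,N(e))$
converges in law to some $(S^\circ,N^\circ)$.

\emph{Step 1: the shift.} By the equivariance of $b$,
\[
Q(X)/L=N(e+ta)+Q(e+ta)/L .
\]
Lemma 3(c) and (\ref{shift}) give, for every bounded sequence $r$,
\begin{equation}
N(e+ra)-N(e)\to0\quad\mbox{in }L^1. \label{Nshift}
\end{equation}
Next, $\partial_aQ=u^\top\Gamma a+(\partial_au)\cdot b$. The vector
$\partial_au$ is invariant and has length at most $Cn^{-1/2}$. Given $Me$, the
vector $b(e)$ has mean zero and covariance of norm at most $1/\ell$. So the
second term, evaluated at $e$, has mean square $O(1/n)$. By Lemma 3(b) and
(\ref{shift}), $Q(e+ta)=Q(e)+tK+o_p(1)$. Hence
\begin{equation}
Q(X)/L=N(e)+Q(e)/L+tD\gamma+o_p(1). \label{Qexp}
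\end{equation}

\emph{Step 2: independence.} Let $g$ be bounded, nonnegative and Lipschitz.
Since $N$ is invariant,
\[
Eg\{N(e+ra)\}=E\big[g\{N(e)\}\,p_0(e-ra)/p_0(e)\big].
\]
By (\ref{Nshift}), (\ref{lan}) and uniform integrability,
\[
Eg(N^\circ)=E\{g(N^\circ)\exp(rS^\circ-r^2J/2)\}\qquad\mbox{for all real }r .
\]
Uniqueness of Laplace transforms shows that $N^\circ$ and $S^\circ$ are
independent. Both $S_0$ and $N(e)$ are functions of $Me$. So by Lemma 3(d),
$Q(e)/L$ converges jointly with them to an independent $N(0,v_1)$ variable.
From (\ref{RR}), (\ref{Qexp}) and Lemma 4,
\begin{equation}
(T^{UT},R)\to(S^\circ+tJ,\;R^\circ+tD\gamma)\quad\mbox{in law}. \label{joint}
\end{equation}
Here $R^\circ$ is independent of $S^\circ$, and it is the sum of $N^\circ$ and
an independent $N(0,1+v_1+v_2)$ variable. Its distribution function $G$ is
continuous and strictly increasing.

\emph{Step 3: consistency of $\hat G$.} Write
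\[
u^*\cdot b(X)/L=N(e^*)+u^*\cdot b(e)/L+u^*\cdot\{b(e+ta)-b(e)\}/L .
\]
We have $Eu^*=0$ and $\|\Cov u^*\|\le C/n$, and $b$ is Lipschitz. So, given
$e$, the last term has second moment $O(1/n)$. The left side has conditional
second moment at most $C|b(X)|^2/(nL^2)=O_p(1)$, which allows $\hat L$ to be
replaced by $L$ in $R^*$.

Fix $r$, put $c_r=\exp\{-r^2K_2/(2L^2)\}$, and define
\[
\Delta=E\big[e^{irN(e^*)}\{e^{ir\,u^*\cdot b(e)/L}-c_r\}\bigm|e\big].
\]
Write $|\Delta|^2$ using the two copies $e^*$ and $e^{**}$, and integrate over
$e$ first. This gives
\[
E|\Delta|^2\le E\Big|E\big[\{e^{ir\,u^*\cdot b(e)/L}-c_r\}
\{e^{-ir\,u^{**}\cdot b(e)/L}-c_r\}\bigm|e^*,e^{**}\big]\Big| .
\]
The right side involves $\mu$ only through $L$. It tends to zero by Lemma
3(e), applied at $(r/L,-r/L)$, $(r/L,0)$ and $(0,-r/L)$. Thus the
characteristic function of $\hat G$ converges in probability, at each $r$, to
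\[
E(e^{irN^\circ})\exp\{-r^2(v_2+1+v_1)/2\},
\]
which is that of $G$. All these characteristic functions are bounded in
modulus by $e^{-r^2/2}$. Fourier inversion and Scheff\'e's lemma give
$\sup_x|\hat G(x)-G(x)|\to0$ in probability. With (\ref{joint}), this proves
the stated convergence for
\[
W_t=\Phi^{-1}\{G(R^\circ+tD\gamma)\}.
\]
The variable $W^\circ=\Phi^{-1}\{G(R^\circ)\}$ is standard normal and
independent of $S^\circ$.

\emph{Step 4: the size of the shift.} Let $G_n$ be the distribution function
of
\[
N(e)+\{1+(K_1+K_2)/L^2\}^{1/2}Z ,
\]
so that $G_n\to G$. Because $\psi'\ge\ell$, each $e_j$ is an
$\ell^{-1/2}$-Lipschitz function of a standard normal variable (Caffarelli,
2000). Also $(K_1+K_2)/L^2\le2C_q^2/(\ell\sigma^2)$. The displayed variable is
therefore a $D$-Lipschitz function of a standard normal vector.

The Gaussian isoperimetric inequality (Borell, 1975) states that the
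$\varepsilon$-neighbourhood of a set of standard normal probability $\Phi(x)$
has probability at least $\Phi(x+\varepsilon)$. Applied to the sublevel sets
of this function, it gives
\[
\Phi^{-1}\{G_n(x+D\varepsilon)\}\ge\Phi^{-1}\{G_n(x)\}+\varepsilon
\qquad(x\in\mathbb R,\ \varepsilon\ge0).
\]
The same holds for $G$. Taking $\varepsilon=|t|\gamma$ gives both inequalities
for $W_t$.
\end{proof}

\section{Asymptotic power functions of the UT and PTT}

Write $\Pi_n^{UT}(\lambda_1,\beta)$, $\Pi_n^{PTT}(\lambda_1,\beta)$ and
$\Pi_n^{\phi}(\lambda_1,\beta)$ for the rejection probabilities of the UT, the
PTT and a test $\phi_n$ at $\theta=n^{-1/2}\lambda_1$.

We use the following consequence of the Neyman--Pearson lemma and Le Cam's
third lemma (van der Vaart, 1998, Chapters 6 and 15). Suppose that the log
likelihood ratio of two simple hypotheses has, under the null, an expansion as
in Lemma 4 with $t>0$. Then tests whose sizes have upper limit at most
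$\alpha$ have power at most $\Pi(t;J_\omega)+o(1)$.

\begin{theorem}
Assume (A1)--(A3). Then
$\Pi_n^{UT}(\lambda_1,\beta)=\Pi(\lambda_1;J)+o(1)$, uniformly in $\beta$ and
in bounded $\lambda_1$. For each $\lambda_1>0$, every sequence of invariant
tests of asymptotic level $\alpha$ satisfies
\[
\sup_\beta\Pi_n^\phi(\lambda_1,\beta)\le\Pi(\lambda_1;J)+o(1).
\]
\end{theorem}

\begin{proof}
The first claim follows from Lemma 4. An invariant test is a function of $MX$,
whose log likelihood ratio is (\ref{lan}) with $\omega=0$. This gives the
second claim.
\end{proof}

\begin{theorem}
Assume (A1)--(A3), that $f$ is not normal, and that $\liminf\kappa_n>0$. Put
$\gamma^2=K^2/\{D^2(\lambda_2^2+\kappa_n\sigma^2)\}$. Then
\begin{equation}
\gamma^2\ge c\,\frac{\kappa_n^2}{h_*^2}\,\frac{\kappa_n^2}{\kappa_n+\lambda_2^2},
\label{gain}
\end{equation}
where $c>0$ depends only on $f$ and $r_0$. Uniformly in all
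$\beta\in\mathbb R^k$ and in bounded $\lambda_1$,
\begin{align}
\Pi_n^{PTT}(\lambda_1,\beta)&\ge\Pi(\lambda_1;J+\gamma^2)-o(1)
&&\mbox{for }\lambda_1\ge0, \label{up}\\
\Pi_n^{PTT}(\lambda_1,\beta)&\le\Pi(\lambda_1;J+\gamma^2)+o(1)
&&\mbox{for }\lambda_1\le0. \label{down}
\end{align}
In particular, $\sup_\beta|\Pi_n^{PTT}(0,\beta)-\alpha|\to0$.
\end{theorem}

\begin{proof}
Inequality (\ref{gain}) follows from (\ref{Klow}). For the uniform statements
it suffices to consider an arbitrary sequence $(t_n,\mu_n)$ with $t_n$ bounded
and of one sign, and a subsequence as in Lemma 5. Along it $T^{PTT}$ converges
in law to
\[
T=\frac{S^\circ+tJ+\gamma W_t}{(J+\gamma^2)^{1/2}} .
\]
If $t\ge0$, then
\[
T\ge\frac{S^\circ+\gamma W^\circ}{(J+\gamma^2)^{1/2}}+t(J+\gamma^2)^{1/2},
\]
and the first term on the right is standard normal. The portmanteau theorem
gives (\ref{up}). If $t\le0$ the inequality is reversed, which gives
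(\ref{down}).
\end{proof}

A small change in the test removes the restriction to bounded $\lambda_1$.
Choose $t_n^*\to\infty$ so slowly that (\ref{up}), (\ref{down}) and the last
claim of Lemma 4 remain uniform for $|\lambda_1|\le t_n^*$. Reject if
$T^{UT}>\sqrt{t_n^*}$, accept if $T^{UT}<-\sqrt{t_n^*}$, and otherwise use
(\ref{PTT}). Marginals of log-concave densities are log-concave, so $\cJ\ge0$
and $T^{UT}=a\cdot\xi(e+ta)$ is nondecreasing in $t$. Consequently
$P(T^{UT}<-\sqrt{t_n^*})\to0$ uniformly for $t\ge0$, and
$P(T^{UT}>\sqrt{t_n^*})\to1$ uniformly for $t\ge t_n^*$. The same holds with
the signs reversed. The modified test thus satisfies (\ref{up}) and
(\ref{down}) uniformly over all $\theta$ and $\beta$.

\section{Asymptotic comparison}

The UT and PTT are now compared with arbitrary tests, which may be randomized
and may depend on $f$ and the design.

\begin{theorem}
Assume (A1)--(A3). Let $\phi_n$ have asymptotic level $\alpha$, and fix
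$\lambda_1>0$.
\begin{description}
\item{(i)} We have
\[
\sup_\beta\Pi_n^\phi(\lambda_1,\beta)\le
\Pi\big(\lambda_1;\;J+\ell^{-1}\kappa_n\Var\psi'(e_1)\big)+o(1).
\]
\item{(ii)} If $\kappa_n\to\kappa>0$, then for each $\lambda>0$,
\[
\inf_{\beta:\,\lambda_2\le\lambda}\Pi_n^\phi(\lambda_1,\beta)\le
\Pi\Big(\lambda_1;\;J+C\frac{\kappa^2}{\kappa+\lambda^2}\Big)+o(1),
\]
where $C$ depends only on $f$.
\end{description}
\end{theorem}

\begin{proof}
(i) Take any sequence $\mu\in V$. Compare the alternative $(t,\mu)$ with the
null point $(0,\mu+tHa)$. After a translation this is the problem of $e$
against $e+tMa$. By Lemma 4 with $\omega=\infty$, the power is at most
$\Pi(t;J_\infty)+o(1)$. By (\ref{Jdef}), (\ref{poin}) and $HM=0$,
\begin{align*}
n(J_\infty-J)&=E\tr\Cov\{M\psi(e)\mid Me\}
\le\ell^{-1}E\|H\diag\{\psi'(e)\}M\|_{\HS}^2\\
&=\ell^{-1}\Var\psi'(e_1)\sum_jh_j(1-h_j)\le\ell^{-1}k\Var\psi'(e_1).
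\end{align*}

(ii) Choose a rational $\omega$ between $2\kappa/\lambda^2$ and
$3\kappa/\lambda^2$. Make the same comparison with $\mu=\mu_\omega$ random.
After a translation this is the problem of $X_\omega$ against
$X_\omega+tMa$, so the average power is at most $\Pi(t;J_\omega)+o(1)$. Since
$|\mu_\omega|^2/n\to\kappa/\omega\le\lambda^2/2$ in probability, the infimum
in (ii) obeys the same bound.

It remains to estimate $J_\omega-J$. As $MX_\omega=Me$, we have
$\xi(e)=E\{\xi_\omega(X_\omega)\mid Me\}$. The Poincar\'e inequality for the
pair $(e,\mu_\omega)$ given $Me$ then yields
\[
n(J_\omega-J)\le E|\xi_\omega(X_\omega)-\xi(e)|^2
\le(\ell^{-1}+\omega^{-1})E\|\cJ_\omega(X_\omega)H\|_{\HS}^2 .
\]
The density of $y$ on $x+V$ is proportional to
$p(y)\exp(-\omega|x-y|^2/2)$. Differentiating it in $x$ along $V$ gives
$\cJ_\omega H=\omega\Cov_x(\psi,y)$. This matrix has rank at most $k$, and its
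norm is at most $C\omega$ by (\ref{covb}). Hence
$J_\omega-J\le C\kappa_n\omega$ if $\omega\le1$. For every $\omega$, part (i)
gives $J_\omega-J\le J_\infty-J\le C\kappa_n$. Finally,
$\min(1,\omega)\le4\kappa/(\kappa+\lambda^2)$.
\end{proof}

By the central limit theorem, the RT has limiting power $\Pi(\lambda_1;I(f))$
at $\beta=0$. Since $J_\infty=(1-\kappa_n)I(f)$, the proof of (i) shows that
it cannot have asymptotic level $\alpha$ when $\kappa_n\to\kappa>0$.

The three theorems combine into the following dichotomy.

\begin{corollary}
Assume (A1)--(A3) and $\kappa_n\to\kappa$, and fix $\lambda_1>0$.
\begin{description}
\item{(i)} Let $\kappa>0$ and let $f$ be non-normal. Then the PTT has
asymptotic level $\alpha$. For every sequence $\phi_n$ of invariant tests of
asymptotic level $\alpha$, and every finite $\lambda$,
\[
\liminf_n\inf_\beta\,(\Pi_n^{PTT}-\Pi_n^\phi)(\lambda_1,\beta)\ge0,\qquad
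\liminf_n\inf_{\beta:\,\lambda_2\le\lambda}
(\Pi_n^{PTT}-\Pi_n^\phi)(\lambda_1,\beta)>0 .
\]
\item{(ii)} Let $\kappa=0$ or let $f$ be normal. Then every sequence $\phi_n$
of asymptotic level $\alpha$ satisfies
$\limsup_n\sup_\beta(\Pi_n^\phi-\Pi_n^{UT})(\lambda_1,\beta)\le0$.
\end{description}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems 1 and 2, because $h_*\le1$ and $J$ stays in a
compact subset of $(0,\infty)$. Part (ii) follows from Theorems 1 and 3(i),
because $\psi'$ is constant for normal errors.
\end{proof}

Suppose in case (i) that $h_*\le B\kappa_n$. Then (\ref{gain}) and Theorem
3(ii) agree up to a factor depending only on $f$, $r_0$ and $B$. The greatest
gain in information that can be guaranteed for $\lambda_2\le\lambda$ is
therefore of order $\kappa^2/(\kappa+\lambda^2)$. Multiplying by $n$ shows
that the prior information is worth a number of extra observations of order
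\[
\frac{k^2}{k+n\lambda^2}.
\]
This is also the order of the risk saved by the James--Stein estimator at a
$k$-dimensional normal mean of squared length $n\lambda^2$.

\section{Illustrative examples}

Condition (A1) holds for the non-normal densities
\[
f(x)\propto\frac{\exp(-\ell x^2/2)}{\cosh x},\qquad\psi(x)=\ell x+\tanh x,
\]
for any $\ell>0$. The score is a smooth analogue of Huber's, plus a linear
term that may be small. The three designs below can be used with these errors,
or with any other non-normal density satisfying (A1).

\emph{Normal regressors.} Draw the rows $c_i$ independently from a nonsingular
centered normal law, with $k/n\to\kappa\in(0,1)$, and then hold them fixed.
For a fixed unit vector $w$, the quadratic form of the hat matrix at $w$ has
the $\mathrm{Beta}(k/2,(n-k)/2)$ law. Exponential concentration of this law
and a union bound give $\max_i|h_i-\kappa|\to0$ and
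$\max_{i\ne j}|H_{ij}|\to0$ in probability. So (A2), with any
$r_0\in(\kappa,1)$, and (A3) hold with probability tending to one, and
$h_*/\kappa_n\to1$. For bounded $\lambda_2$, the PTT is strictly more
efficient than every invariant test of the same asymptotic level. This
includes tests based on the optimal M-estimator of Bean et al.\ (2013).

\emph{Lines with a common intercept.} Take $k$ regression lines with separate
slopes. Observe each line $m\ge3$ times, with $m$ fixed, at regressor values
$\pm1$. Then $h_i=\kappa_n=1/m$, and (A2) holds with $r_0=1/2$. The results
apply to all but a vanishing fraction of the choices of the regressor values.

\emph{A randomized treatment.} Model (\ref{canon}) also describes a treatment
$s_i=\pm1$ assigned by tossing a fair coin. The covariates $z_i$ may be any
that satisfy (A2), and may include a constant. The results then concern the
treatment effect. They hold conditionally on the assignment, outside a set of
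assignments of vanishing probability.

\section{Concluding remarks}

Under (A1)--(A3), uncertain prior information on the slopes can raise the
limiting power of the best invariant test for the intercept, at no asymptotic
cost in size or in power elsewhere. This happens exactly when the errors are
not normal and the number of slopes is a positive fraction of the sample size.
For balanced leverages the gain has the James--Stein order, which gives a
precise form to the likeness between testing and estimation noted by Yunus and
Khan (2007). The gain comes from the nonlinearity of the score, and this is
why it is absent from normal theory.

The results have limits. The PTT uses the error density, including its scale,
and the case of unknown $f$ is not treated. Strong log-concavity excludes
bounded scores and heavy tails. Condition (A3) is verified for symmetrically
distributed rows, and not for regressors with a nonzero mean. The size is
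controlled asymptotically rather than in finite samples. Finally, only the
order of the best gain has been found, and the constants in Theorems 2 and 3
are not claimed to be sharp.

\bigskip
\noindent{\bf References}
\medskip

\newcommand{\entry}{\par\smallskip\noindent\hangindent15pt}

\entry Bean, D., Bickel, P.J., El Karoui, N. and Yu, B. (2013). Optimal
M-estimation in high-dimensional regression. {\em Proc. Natl. Acad. Sci. USA}
\textbf{110}, 14563--14568.

\entry Beran, R. (1987). Prepivoting to reduce level error of confidence sets.
{\em Biometrika} \textbf{74}, 457--468.

\entry Berger, J.O. (1976). Inadmissibility results for the best invariant
estimator of two coordinates of a location vector. {\em Ann. Statist.}
\textbf{4}, 1065--1076.

\entry Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
{\em Invent. Math.} \textbf{30}, 207--216.

\entry Bozivich, H., Bancroft, T.A. and Hartley, H.O. (1956). Power of
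analysis of variance test procedures for certain incompletely specified
models. {\em Ann. Math. Statist.} \textbf{27}, 1017--1043.

\entry Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation.
{\em J. Funct. Anal.} \textbf{22}, 366--389.

\entry Caffarelli, L.A. (2000). Monotonicity properties of optimal
transportation and the FKG and related inequalities. {\em Comm. Math. Phys.}
\textbf{214}, 547--563.

\entry Choi, S., Hall, W.J. and Schick, A. (1996). Asymptotically uniformly
most powerful tests in parametric and semiparametric models. {\em Ann.
Statist.} \textbf{24}, 841--861.

\entry Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical
projection pursuit. {\em Ann. Statist.} \textbf{12}, 793--815.

\entry El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013). On
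robust regression with high-dimensional predictors. {\em Proc. Natl. Acad.
Sci. USA} \textbf{110}, 14557--14562.

\entry James, W. and Stein, C. (1961). Estimation with quadratic loss.
{\em Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1}, 361--379.

\entry Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). {\em Characterization
Problems in Mathematical Statistics.} Wiley, New York.

\entry Lehmann, E.L. and Stein, C.M. (1953). The admissibility of certain
invariant statistical tests involving a translation parameter. {\em Ann. Math.
Statist.} \textbf{24}, 473--479.

\entry Lei, L., Bickel, P.J. and El Karoui, N. (2018). Asymptotics for high
dimensional regression M-estimates: fixed design results. {\em Probab. Theory
Related Fields} \textbf{172}, 983--1079.

\entry Lindsay, B.G. (1985). Using empirical partially Bayes inference for
increased efficiency. {\em Ann. Statist.} \textbf{13}, 914--931.

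\entry Portnoy, S.L. (1975). Admissibility of the best invariant estimator of
one co-ordinate of a location vector. {\em Ann. Statist.} \textbf{3},
448--450.

\entry Portnoy, S. and Stein, C. (1971). Inadmissibility of the best invariant
test in three or more dimensions. {\em Ann. Math. Statist.} \textbf{42},
799--801.

\entry Saleh, A.K.Md.E. (2006). {\em Theory of Preliminary Test and Stein-Type
Estimation with Applications.} Wiley, New Jersey.

\entry Saleh, A.K.Md.E. and Sen, P.K. (1982). Nonparametric tests for location
after a preliminary test on regression. {\em Comm. Statist. Theory Methods}
\textbf{11}, 639--651.

\entry Sen, P.K. (1982). On M-tests in linear models. {\em Biometrika}
\textbf{69}, 245--248.

\entry van der Vaart, A.W. (1998). {\em Asymptotic Statistics.} Cambridge
University Press.

\entry Wang, W. and Janson, L. (2020). A power analysis of the conditional
randomization test and knockoffs. arXiv:2010.02304.

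\entry Yunus, R.M. and Khan, S. (2007). Increasing power of the test through
pre-test -- a robust method. arXiv:0710.1919.

\end{document}
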